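\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ca}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{The Heavy Chain PDE:\\ Asymptotically Optimal Decay under\\ Collocated Linear Feedback of Order $n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krstic recently gave the unloaded heavy chain an arbitrary exponential decay rate by backstepping, using the state of the whole chain. We determine what is achievable when the controller is linear and time-invariant, has $n$ states, and measures only the position and velocity of the trolley. For the normalized chain the best decay rate is $(L/2+o(1))\,n$, where $L=0.6627\ldots$ is the Laplace limit constant. A Pad\'e approximant gives a rate above $Ln/2$ at every order, and a potential-theoretic argument shows that no controllers in the class improve this constant as $n\to\infty$. The result extends to $u_{tt}=(x^\mu u_x)_x$, $0<\mu<2$, with a free degenerate end. With $T=2/(2-\mu)$ the transit time, the best rate is $(L/T+o(1))\,n$ unless $T$ is an odd integer, in which case a classical nonreflecting boundary condition of finite order gives every rate.
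\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem and literature}

The small horizontal motions of an unloaded chain, pulled at its top by a force $F$, are described by the case $\mu=1$ of
\begin{equation}\label{plant}
u_{tt}=(x^\mu u_x)_x\quad(0<x<1),\qquad \lim_{x\to0^+}x^\mu u_x=0,\qquad u_x(1,t)=F(t).
\end{equation}
The free end is at $x=0$ and the trolley at $x=1$. We allow any $0<\mu<2$. A wave crosses the domain in the time $T=2/(2-\mu)$, which is $2$ for the chain.

Two kinds of feedback are known for this plant. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} proved exponential decay under a boundary damper, which needs only measurements at the trolley but does not assign the rate. Krstic \cite{K} assigns any rate to the chain by backstepping, with a law that integrates displacement, velocity and strain over its whole length. Motion planning for the chain is treated in \cite{PR}, and stabilization with a payload, which removes the degeneracy, in \cite{SAK}.

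The question here is whether the rates of \cite{K} can be had with the measurements of \cite{ACL}, and at what cost. The standard way to dispense with distributed measurements is an observer, which places a PDE inside the controller; see \cite{FP} for a general theory. We allow only $n$ ordinary differential equations,
\begin{equation}\label{ctrl}
\dot\xi=\mathbf A\xi+\mathbf b\,u(1,t),\qquad F=-\mathbf c^{\mathsf T}\xi-k_0u(1,t)-k_1u_t(1,t),\qquad \xi\in\mathbb R^n,
\end{equation}
with arbitrary real constant coefficients. A velocity input $\mathbf b_1u_t(1,t)$ to the first equation adds nothing, since it is removed by passing to $\xi-\mathbf b_1u(1,t)$. We know of no earlier controllers of this form that give the unloaded chain arbitrarily large rates, and of no bound on the order they require.

Maximizing the rate at a fixed order is a nonconvex problem about the zeros of a characteristic function. Blondel, G\"urb\"uzbalaban, Megretski and Overton \cite{BGMO} solve the corresponding problem for polynomials under one affine constraint, where roots of high multiplicity appear. The closest antecedent of our design is the multiplicity-induced dominancy of Boussaada, Mazanti and Niculescu. They prove that a real root of maximal multiplicity of a single-delay equation is a rightmost root, apply this to PI control of a transport equation \cite{BMN1}, and relate such roots to Pad\'e approximation of the exponential \cite{BMN2}. We take the idea of placing one such root from them. The characteristic function of the chain is made of Bessel functions, so their theorems do not apply to it. Moreover, locating the roots of one design leaves open what other controllers can do.

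\subsection{Idea of the design and of the bound}

The transformation of \cite{K} translates the spectral parameter of the chain. We keep the translation and change the function that is translated. With $s$ the Laplace variable, $z=2s$, $\omega=z+2\lambda$ and $N=n+1$, our target characteristic function is $\omega^NI_N(\omega)$. All its zeros lie on $\Re s=-\lambda$, and $2N$ of them coincide at $s=-\lambda$.

The obstacle is the second Bessel solution. Its branch point is at $z=0$ for the plant and at $\omega=0$ for the target. Moving the branch point costs a correction governed by $I_N(2\lambda)^2$, and the size of $I_N(N\zeta)$ is governed by $e^{N\eta(\zeta)}$, where
\begin{equation}\label{eta}
\eta(\zeta)=w+\log\frac{\zeta}{1+w},\qquad w=\sqrt{1+\zeta^2},\qquad \eta'(\zeta)=\frac w\zeta .
\end{equation}
This function increases on $(0,\infty)$, and its zero there is
\[
L=0.66274\ldots,
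\]
the Laplace limit known from Kepler's equation. The correction is therefore small as long as $2\lambda\le LN$.

The same branch point limits every other controller. It forces a quotient of two Bessel combinations to take different limits above and below the positive axis. If the closed loop decayed faster than the constant $L$ allows, that quotient would be almost constant along a path around the origin.

\subsection{Contributions}

\begin{enumerate}
\item \emph{The chain is stabilized at any rate from the trolley alone, by a finite-dimensional controller.} At every order $n$ an explicit controller \eqref{ctrl} gives a rate of at least $L(n+1)/2-1/28$. Three states give a rate above $1.3$, which exceeds the rate $1$ simulated with full-state feedback in \cite{K}.

\item \emph{The order of this controller is asymptotically minimal.} Every controller \eqref{ctrl} that gives the chain the rate $\lambda$ has at least $(2/L-o(1))\lambda$ states as $\lambda\to\infty$, where $2/L=3.017\ldots$. No restriction is placed on its gains or on its own stability.

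\item \emph{The asymptotic law is found for every $0<\mu<2$.} The best rate times the transit time is $(L+o(1))\,n$, except at $\mu=\frac43,\frac85,\frac{12}7,\dots$, where a finite order gives every rate.
\end{enumerate}

\section{Decay rates and characteristic functions}

The closed loop is measured by
\begin{equation}\label{norm}
\|(u,u_t,\xi)\|^2=\int_0^1\bigl(x^\mu|u_x|^2+|u_t|^2\bigr)dx+|u(1)|^2+|\xi|^2 ,
\end{equation}
which for the chain is the norm of \cite{K}, with unit stiffness and the controller state added.

\begin{definition}
The decay rate of a controller is the supremum of those $\lambda$ for which, with some constant $C$, all classical solutions of \eqref{plant}--\eqref{ctrl} satisfy $\|(u,u_t,\xi)(t)\|\le Ce^{-\lambda t}\|(u,u_t,\xi)(0)\|$ for $t\ge0$. The supremum of the decay rates of the controllers of order $n$ is denoted by $\lambda_n$.
\end{definition}

\begin{theorem}[Best decay rate]\label{main}
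Let $0<\mu<2$ and $T=2/(2-\mu)$. If $T$ is not an odd integer, then every $\lambda_n$ is finite and
\[
\lim_{n\to\infty}\frac{\lambda_n}{n}=\frac LT .
\]
If $T$ is an odd integer, then $\lambda_n=\infty$ for $n\ge(T-3)/2$.
\end{theorem}

The proof is completed at the end of Section \ref{sec:bound}. Throughout, $\nu=T/2-1>-\frac12$ and $z=Ts$. The chain has $\nu=0$, and $T$ is an odd integer exactly when $\cos\pi\nu=0$.

The solutions $e^{st}e_s(x)$ of the equation and of the condition at the free end are the multiples of the one with $e_s(x)=(zx^{1/T})^{-\nu}I_\nu(zx^{1/T})$. Write the transfer function of \eqref{ctrl} as
\[
G(s)=k_1s+k_0+\mathbf c^{\mathsf T}(s-\mathbf A)^{-1}\mathbf b=\frac{P(z)}{T\,Q(z)},\qquad Q(z)=\det(s-\mathbf A).
\]
Up to a common constant factor, every pair of real polynomials with $\deg Q=n$ and $\deg P\le n+1$ occurs. The linear system for an exponential solution of the closed loop has the determinant $Q\,(e_s'(1)+Ge_s(1))=\Delta(z)/T$, where
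\begin{equation}\label{char}
\Delta(z)=z^{-\nu}\bigl(P(z)I_\nu(z)+zQ(z)I_{\nu+1}(z)\bigr).
\end{equation}
This entire function is the \emph{characteristic function}.

\begin{lemma}[Zeros and decay]\label{sg}
If $\Delta(z_0)=0$, the decay rate is at most $-\Re z_0/T$. If $k_1>0$, the closed loop generates a $C_0$-semigroup in the norm \eqref{norm}. If in addition $\lambda>0$ and $\Delta$ has no zero in $\Re z>-T\lambda$, the decay rate is at least $\lambda$.
\end{lemma}

The proof is in the appendix. We use the following classical facts \cite{Olver,Watson}, with principal branches and $j=0,1,2,\dots$:
\begin{gather}
I_m(z)K_{m+1}(z)+I_{m+1}(z)K_m(z)=1/z,\label{wr}\\
K_{\nu+j}(-z)=e^{\pm i\pi\nu}(-1)^jK_{\nu+j}(z)\pm i\pi I_{\nu+j}(z),\qquad \pm\Im z>0.\label{conn}
\end{gather}
As $z\to\infty$ in $|\arg z|\le\pi$, we have $I_m(z)=O(|z|^{-1/2}e^{|\Re z|})$, and $z^{1/2}e^zK_m(z)$ has an asymptotic series in $1/z$ with real coefficients and first term $\sqrt{\pi/2}$. Put $\gamma(z)=(-1)^\nu\log z$ if $\nu$ is an integer, and $\gamma(z)=\pi/(2\sin\pi\nu)$ otherwise. Then
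\begin{equation}\label{Z}
Z_j=(-1)^jK_{\nu+j}+\gamma I_{\nu+j}
\end{equation}
is $z^{-\nu-j}$ times an even entire function.

\begin{lemma}[Bessel ratio]\label{ratio}
Let $M\ge1$, $p=2M+2$ and $r=I_{M+1}/I_M$. Then
\begin{equation}\label{ric}
r'=1-r^2-(p-1)\,r/\omega .
\end{equation}
If $\Re\omega>0$, $B^2=(\Re\omega)^{-2}+(\Re\omega)^{-1}$ and $t$ is real, then
\[
|r'(\omega)|\le B^2,\qquad \Bigl|\frac{r(\omega)-r(t)}{\omega-t}\Bigr|\le\frac B{\sqrt p}.
\]
\end{lemma}

\begin{proof}
Equation \eqref{ric} follows from the recurrence relations. The nonzero zeros of $I_M$ are points $ij$ with $j$ real, symmetric about $0$ and more than $\pi$ apart, and
\begin{equation}\label{pf}
r(\omega)=\sum_{j>0}\Bigl(\frac1{\omega-ij}+\frac1{\omega+ij}\Bigr),\qquad \sum_j\frac1{j^2}=\frac1p ,
\end{equation}
the last sum running over both signs \cite[Ch.~XV]{Watson}. The sum of a nonnegative unimodal function over $\pi$-separated points is at most its maximum plus $1/\pi$ times its integral. Hence $\sum_j|\omega-ij|^{-2}\le B^2$, which is the first bound. The second follows by Cauchy--Schwarz.
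\end{proof}

\section{Controller and closed-loop decay}

\subsection{Target and controller}

In this section
\[
N=n+1,\qquad M=N+\nu,\qquad \ell=T\lambda>0,\qquad \omega=z+\ell .
\]
We call \eqref{ctrl} a \emph{Pad\'e controller at $-\lambda$} if $\Delta=O(\omega^{2N})$ as $\omega\to0$. Its transfer function is then the Pad\'e approximant of type $(n+1,n)$, at $s=-\lambda$, of
\[
-s\,I_{\nu+1}(Ts)/I_\nu(Ts),
\]
and is computed from $2n+2$ linear equations. To locate the remaining zeros of $\Delta$, we build $\Delta$ first and recover the controller from it.

Let $\alpha(\omega),\beta(\omega)$ be holomorphic at $\omega=\infty$ and real for large real $\omega$, and put
\begin{equation}\label{yf}
y=\omega^N\bigl(\alpha I_M(\omega)+\beta I_{M+1}(\omega)\bigr),\qquad
f=(-\omega)^N\bigl(\alpha K_M(\omega)-\beta K_{M+1}(\omega)\bigr).
\end{equation}
By \eqref{Z},
\begin{equation}\label{ft}
\tilde f:=f+\gamma(z)y=\omega^N\bigl(\alpha Z_N(\omega)+\beta Z_{N+1}(\omega)\bigr)+\bigl(\gamma(z)-\gamma(\omega)\bigr)y .
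\end{equation}

\begin{lemma}[Recovery of the controller]\label{rec}
Suppose that $z^{-\nu}y$ and $z^\nu\tilde f$ continue to entire functions, and that $a=(\alpha+\beta)(\infty)$ and $b=(\alpha-\beta)(\infty)$ satisfy $|b|<e^{2\ell}|a|$. Then $z^{-\nu}y$ is, up to a constant factor, the characteristic function of a controller of order $n$ with $k_1>0$.
\end{lemma}

\begin{proof}
Define, with Bessel functions of the argument $z$,
\[
P=z(yK_{\nu+1}+fI_{\nu+1})=z(\tilde fI_{\nu+1}-yZ_1),\qquad
Q=yK_\nu-fI_\nu=yZ_0-\tilde fI_\nu .
\]
By \eqref{wr}, $PI_\nu+zQI_{\nu+1}=y$. The second expressions show that $P$ and $Q$ are entire. The first show that $P=O(|z|^N)$ and $Q=O(|z|^{N-1})$ as $z\to\infty$ in $\Re z\ge0$.

For $\pm\Im z>0$, replace every $(-1)^jK_{\nu+j}(\cdot)$ in the first expressions, including those inside $f$, by $e^{\mp i\pi\nu}K_{\nu+j}(-\,\cdot)$. By \eqref{conn} this adds the same multiple of $I_{\nu+j}$ to each, and the added terms cancel. The bounds therefore hold in $\Re z\le0$ too. So $P$ and $Q$ are polynomials, and they are real.

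Letting $z\to+\infty$, their coefficients of $z^N$ and $z^{N-1}$ are respectively
\[
\tfrac12\bigl(ae^\ell+(-1)^Nbe^{-\ell}\bigr),\qquad \tfrac12\bigl(ae^\ell-(-1)^Nbe^{-\ell}\bigr).
\]
Both have the sign of $a$, and $k_1$ is their ratio.
\end{proof}

\subsection{The chain at every order}

\begin{theorem}[Rapid stabilization from the trolley]\label{chain}
Let $\mu=1$, $n\ge0$ and $\varepsilon_n=1/(14\sqrt{2n+4})$. For every $\lambda$ with $\varepsilon_n<\lambda\le L(n+1)/2$ there is a Pad\'e controller at $-\lambda$, of order $n$ and with $k_1>0$, whose decay rate is at least $\lambda-\varepsilon_n$.
\end{theorem}

\begin{proof}
Here $\nu=0$, $M=N$, $p=2N+2\ge4$ and $\ell\le LN<2N/3$. Put $\rho(\omega)=\omega r(\omega)$. By \eqref{pf}, $0\le\rho'(t)\le t/(N+1)<1$ on $[0,\ell]$.

\emph{Size of the correction.} The function $v=tI_N'/I_N=N+\rho$ is increasing and satisfies $tv'=N^2+t^2-v^2$, so $v\le\sqrt{N^2+t^2}$. Hence $I_N(t)e^{-N\eta(t/N)}$ decreases from its initial value $N^Ne^{-N}/N!\le(2\pi N)^{-1/2}$. Since $\eta(\ell/N)\le0$, this gives $I_N(\ell)^2\le1/(2\pi N)$. As $t^{-N}I_N(t)$ is increasing,
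\begin{equation}\label{small}
\int_0^\ell I_N^2\,dt\le\frac{\ell}{2\pi N(p-1)}\le\frac1{9(p-1)},\qquad
\int_0^\ell tI_N^2\,dt\le\frac{\ell^2}{2\pi Np}\le\frac1{28}.
\end{equation}

\emph{Construction.} Consider the equation
\begin{equation}\label{inteq}
q(\omega)=1+(-1)^n\int_0^\ell\frac{\rho(\omega)-\rho(t)}{\omega-t}\,I_N(t)^2q(t)\,dt ,
\end{equation}
whose kernel has the integrable form of \cite{IIKS}. The integral operator has norm at most $1/27$ on $C[0,\ell]$, so there is a real solution with $|q|\le27/26$ on $[0,\ell]$. The right side continues it to a meromorphic function, and $h=I_Nq$ is entire. Take
\[
\alpha=1-(-1)^n\int_0^\ell\frac{tI_{N+1}(t)h(t)}{\omega-t}\,dt,\qquad
\beta=(-1)^n\,\omega\int_0^\ell\frac{I_N(t)h(t)}{\omega-t}\,dt .
\]
Equation \eqref{inteq} says that $\alpha I_N+\beta I_{N+1}=h$. Thus $y=\omega^NI_Nq$ is entire and is $O(\omega^{2N})$. Next,
\begin{gather*}
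\omega^N(\alpha Z_N+\beta Z_{N+1})=\omega^NZ_N+\int_0^\ell\frac{E(\omega,t)}{\omega-t}\,dt,\\
E(\omega,t)=(-1)^n\omega^Nh(t)\bigl[\omega Z_{N+1}(\omega)I_N(t)-tI_{N+1}(t)Z_N(\omega)\bigr].
\end{gather*}
The function $E$ is entire in both variables, and $E(\omega,\omega)=y$ by \eqref{wr}. The integral is therefore $y\log(\omega/z)$ plus an entire function, and \eqref{ft} shows that $\tilde f$ is entire.

Finally $\alpha(\infty)=1$ and $|\beta(\infty)|\le\frac{27}{26}\cdot\frac{\ell}{6\pi}\cdot\frac1N<\tanh\ell$, because $\ell/N\le\min(\ell,1)$. This gives $|b|<e^{2\ell}|a|$. By Lemma \ref{rec}, $\omega^NI_Nq$ is the characteristic function of a Pad\'e controller with $k_1>0$.

\emph{Zeros.} Let $\Re\omega\ge1/(7\sqrt p)=2\varepsilon_n$. Then $B\le8\sqrt p$ in Lemma \ref{ratio}. That lemma with $t=0$ gives $|r/\omega|\le8$, and \eqref{ric} gives $|r|^2\le1+72p$. Write
\[
\frac{\rho(\omega)-\rho(t)}{\omega-t}=r(\omega)+t\,\frac{r(\omega)-r(t)}{\omega-t}.
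\]
By \eqref{small} and \eqref{inteq},
\[
|q(\omega)-1|\le\frac{27}{26}\Bigl(\frac{\sqrt{1+72p}}{9(p-1)}+\frac8{28}\Bigr)\le\frac{27}{26}\Bigl(\frac{17}{27}+\frac27\Bigr)<1 .
\]
So $\omega^NI_Nq$ has no zero there, and Lemma \ref{sg} gives the rate.
\end{proof}

\begin{remark}
For even $n$ the velocity gain is $k_1=\tanh\bigl(2\lambda+\operatorname{artanh}\beta(\infty)\bigr)$, close to the gain $\tanh2\lambda$ in the collocated part of the law of \cite{K}. The $n$ states take the place of its distributed part.
\end{remark}

\subsection{The other degeneracies}

For general $\nu$, moving the branch point requires the factors $(z/\omega)^{\pm\nu}$, which are not close to $1$. We build them into an explicit approximation and correct it by a Neumann series, as in the Riemann--Hilbert method of \cite{DZ}.

\begin{theorem}[Large orders]\label{general}
Let $0<\mu<2$ and $0<\varepsilon<\kappa<L$. For all large $n$ there is a Pad\'e controller at $-\kappa M/T$, of order $n$ and with $k_1>0$, whose decay rate is at least $(\kappa-\varepsilon)M/T$.
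\end{theorem}

\begin{proof}
Put $\ell=\kappa M$ and $\zeta=\omega/M$, and cut the $\zeta$-plane along the rays $\pm i[1,\infty)$. The roots of $\zeta=2t/(1-t^2)$ are $t_1=\zeta/(1+w)$ and $t_2=-1/t_1$. The function $e^\eta=t_1e^w$ has modulus less than $1$ on $[-\kappa,\kappa]$. Fix an open elliptical domain $\mathcal D$ with foci $\pm\kappa$, so thin that the same holds on its closure and the closure avoids the cuts.

\emph{Asymptotics.} Debye's formulas \cite[Ch.~10, \S\S7--8]{Olver} state that, as $M\to\infty$,
\[
I_M(M\zeta)\sim\frac{e^{M\eta}}{\sqrt{2\pi Mw}},\qquad K_M(M\zeta)\sim\sqrt{\frac{\pi}{2Mw}}\,e^{-M\eta},\qquad
\frac{I_M'}{I_M}\to\frac w\zeta,\qquad\frac{K_M'}{K_M}\to-\frac w\zeta,
\]
uniformly on compact subsets of $\Re\zeta\ge0$ that avoid $0$ and the cuts. Hence, uniformly on and near $\partial\mathcal D$,
\begin{equation}\label{lims}
r_1:=\frac{I_{M+1}}{I_M}\to t_1,\qquad r_2:=\frac{Z_{N+1}}{Z_N}\to t_2,\qquad
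\delta:=\bigl(\gamma(z)-\gamma(\omega)\bigr)\frac{I_M}{Z_N}\to0 ,
\end{equation}
the Bessel functions having the argument $\omega$. Indeed, $I_M/K_M$ is exponentially small on the right half of the curve, and the left half follows by parity. Note that $\delta=0$ unless $\nu$ is an integer, and that $\log(z/\omega)=\log(1-\kappa/\zeta)$ is single-valued outside $\mathcal D$.

The first limit is also uniform on $\Re\zeta\ge\varepsilon$. There Lemma \ref{ratio} gives $(r_1-t_1)(r_1-t_2)\to0$ uniformly, while $|t_1-t_2|$ is bounded below. The half-plane is connected, and $r_1-t_1\to0$ as $\zeta\to+\infty$, which selects the root $t_1$.

\emph{The matching problem.} Outside $\mathcal D$, formulas \eqref{yf} and \eqref{ft} read
\begin{equation}\label{match}
\begin{aligned}
z^{-\nu}y&=\omega^{2N}\,(\omega^{-M}I_M)\,(z/\omega)^{-\nu}\,[\alpha+\beta r_1],\\
z^\nu\tilde f&=(\omega^MZ_N)\,(z/\omega)^{\nu}\,[\alpha+\beta r_2+\delta(\alpha+\beta r_1)].
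\end{aligned}
\end{equation}
Both are holomorphic there whenever $\alpha,\beta$ are. We must make them continue into $\mathcal D$.

Let $\mathcal D_j=t_j(\mathcal D)$, so that $0\in\mathcal D_1$ and $\infty\in\mathcal D_2$, and let $\Omega$ be the annular domain between them. A function $m$ holomorphic in $\Omega$ determines $\alpha,\beta$ by $m(t_j)=\alpha+\beta t_j$, $j=1,2$. These are symmetric in $t_1,t_2$. They are therefore holomorphic outside $\overline{\mathcal D}$, including on the cuts and at infinity, with $a=m(1)$ and $b=m(-1)$.

On $\partial\Omega$ the two brackets in \eqref{match} equal $m+\mathcal Em$, where
\[
(\mathcal Em)(t_1)=\beta(r_1-t_1),\qquad(\mathcal Em)(t_2)=\beta(r_2-t_2)+\delta(\alpha+\beta r_1).
\]
By \eqref{lims}, the norm of $\mathcal E$ on $L^2(\partial\Omega)$ tends to $0$. With $\tau=t_1(\kappa)$, set
\[
m_0(t)=(1-\tau/t)^\nu(1+\tau t)^{-\nu}.
\]
This function is holomorphic and zero-free on $\overline\Omega$. Since $z/\omega=\frac{\kappa}{2\tau}(1-\tau/t)(1+\tau t)$, both $(z/\omega)^{-\nu}m_0(t_1)$ and $(z/\omega)^\nu m_0(t_2)$ are holomorphic and zero-free in $\mathcal D$.

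Let $\Pi$ be the Cauchy projection of $L^2(\partial\Omega)$ onto the Hardy space of $\Omega$. The range of $1-\Pi$ consists of boundary values of Hardy functions in $\mathcal D_1\cup\mathcal D_2$. For large $n$, the equation
\[
\varphi=1-\Pi\bigl(m_0^{-1}\mathcal E(m_0\varphi)\bigr)
\]
has a unique solution, and $\varphi\to1$ in $L^2$. It is symmetric under conjugation, by uniqueness. For $m=m_0\varphi$,
\[
m_0^{-1}(m+\mathcal Em)=1+(1-\Pi)(m_0^{-1}\mathcal Em),
\]
which continues into $\mathcal D_1\cup\mathcal D_2$. By Morera's theorem both functions in \eqref{match} are entire, and the first is $O(\omega^{2N})$. Also $a\to m_0(1)\ne0$, $b$ is bounded and $\ell\to\infty$. Lemma \ref{rec} gives a Pad\'e controller with $k_1>0$.

\emph{Zeros.} The function $(\alpha+\beta r_1)/m_0(t_1)=\varphi(t_1)+\beta(r_1-t_1)/m_0(t_1)$ tends to $1$ uniformly on an ellipse slightly larger than $\partial\mathcal D$, and on the part of $\Re\zeta\ge\varepsilon$ outside that ellipse. It continues holomorphically inside, where it tends to $1$ by the maximum principle. By \eqref{match}, $\Delta$ has no zero in $\Re\zeta\ge\varepsilon$ for large $n$, and Lemma \ref{sg} applies.
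\end{proof}

\section{The bound for every controller}\label{sec:bound}

\begin{theorem}[Unavoidable zeros]\label{zeros}
Let $\nu>-\frac12$, $\cos\pi\nu\ne0$ and $\kappa>L$. There is $N_0=N_0(\nu,\kappa)$ such that, for $N\ge N_0$ and all real polynomials $P,R$ of degree at most $N$, the function
\[
\Delta=z^{-\nu}(PI_\nu+RI_{\nu+1})
\]
has a zero in $\Re z\ge-\kappa N$.
\end{theorem}

The proof occupies this section. Suppose that for infinitely many $N$ some such $\Delta$ has no zero in $\Re z\ge-\kappa N$. Constants $C$ depend only on $\nu$ and $\kappa$.

\subsection{A quotient with two limits}

On $\mathbb C\setminus[0,\infty)$ define
\[
f(z)=(-z)^\nu\bigl(P(z)K_\nu(-z)+R(z)K_{\nu+1}(-z)\bigr),\qquad g=\frac{f}{(-z)^{2\nu}\Delta}.
\]

\begin{lemma}[The quotient]\label{quot}
\begin{enumerate}
\item[(i)] $g'=W/\bigl((-z)^{2\nu+2}\Delta^2\bigr)$ for a polynomial $W$.
\item[(ii)] As $\Re z\to+\infty$ on a horizontal line with $\pm\Im z>0$, $g\to g_\pm=\pm i\pi e^{\pm i\pi\nu}$. In particular $g_+-g_-=2\pi i\cos\pi\nu\ne0$.
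\item[(iii)] $g=\chi Ae^z/\Delta$, where $A$ is a polynomial of degree at most $N+C$, and $\chi$ is holomorphic and zero-free, with $\chi(-\kappa N)=1$ and $|\chi'/\chi|\le C/\dist(z,[0,\infty))$.
\item[(iv)] In $\Re z>-\kappa N$, the function $\log|e^{-z}\Delta|$ is the Poisson integral of its boundary values, and $\Re(\Delta'/\Delta)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pairs $(I_\nu(z),I_{\nu+1}(z))$ and $(K_\nu(-z),K_{\nu+1}(-z))$ both solve
\[
y_0'=y_1+\nu y_0/z,\qquad y_1'=y_0-(\nu+1)y_1/z,
\]
and their determinant is locally a constant times $1/z$. Differentiating $g$ gives (i).

By \eqref{conn},
\begin{equation}\label{edge}
f=z^\nu\bigl(PK_\nu(z)-RK_{\nu+1}(z)\bigr)\pm i\pi e^{\mp i\pi\nu}z^{2\nu}\Delta,\qquad\pm\Im z>0 .
\end{equation}
On the two edges of the cut, therefore, $\Im f=\pm\pi\cos(\pi\nu)\,z^{2\nu}\Delta\ne0$.

At infinity, $(-z)^{1/2-\nu}e^{-z}f$ has an asymptotic series in the powers $z^j$, $j\le N$, valid up to the edges. This series is not zero. Otherwise $W$ would tend to $0$ along the negative axis, so $g$ would be a nonzero constant. Then the entire function $e^{-z}\Delta$ would tend to $0$ in all directions, which is impossible. Thus
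\begin{equation}\label{finf}
e^{-z}f\sim c_\infty(-z)^{p_\infty},\qquad c_\infty\in\mathbb R\setminus\{0\},\quad p_\infty\le N+\nu-\tfrac12 .
\end{equation}
The first term in \eqref{edge} decays exponentially to the right, so (ii) follows. It also follows that $|e^{-z}\Delta|$ is bounded below by a power of $z$ as $z\to+\infty$.

By \eqref{Z}, $f+\gamma(-z)(-z)^{2\nu}\Delta$ is an entire function divided by $z$. We have $\Delta(0)\ne0$, and $2\nu$ is an integer only when $\gamma$ is a logarithm. So the branched term cannot be cancelled, and near the origin
\[
f\sim c_0(-z)^{p_0}\log^j(-z),\qquad c_0\in\mathbb R\setminus\{0\},\quad j\in\{0,1\},\quad-1\le p_0\le2\nu .
\]
Hence $f$ has finitely many zeros in the slit plane. Let $A$ be a real polynomial with exactly these zeros, and let $\chi_0=e^{-z}f/A$, normalized to be positive on the negative axis.

The harmonic function $\arg\chi_0$ is at most $C$ in modulus near $0$. Along each edge it varies by at most $\pi$, because $\Im\chi_0\ne0$ there. At infinity it is $(p_\infty-\deg A)\arg(-z)+o(1)$. It follows that $|p_\infty-\deg A|\le C$, and that $|\arg\chi_0|\le C$ everywhere by the maximum principle. Put $\chi=(-z)^{-2\nu}\chi_0$ and scale $A$ so that $\chi(-\kappa N)=1$. The gradient estimate for the bounded harmonic function $\arg\chi$ gives (iii).

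For (iv), let $x_0\ge-\kappa N$. On $\Re z\ge x_0$ the function $\log|e^{-z}\Delta|$ is harmonic and has a logarithmic upper bound. It is therefore its Poisson integral minus a nonnegative multiple of $\Re z-x_0$. The lower bound on the positive axis shows that the multiple is zero. The subharmonic function $\log|e^{-z}\Delta(2x_0-z)|$ also has a logarithmic upper bound, and has the same boundary values because $\Delta$ is real. Hence $|\Delta(x_0-t+iy)|\le|\Delta(x_0+t+iy)|$ for $t\ge0$. Differentiate at $t=0$.
\end{proof}

We now rescale to the half-plane $H=\{X>0\}$ by
\[
\zeta=X+iY=\kappa+z/N .
\]
The cut becomes $[\kappa,\infty)$. Primes on $g,\chi,\Delta$ still denote derivatives in $z$.

For a finite measure $\sigma$, let $\sigma^+$ be its restriction to $H$, let $\sigma^-=\sigma-\sigma^+$, and let $\sigma^*$ be the mirror image of $\sigma^+$ in the imaginary axis. Put
\[
\Ca[\sigma]=\int\frac{d\sigma(a)}{\zeta-a},\qquad
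U[\sigma]=\int\log\frac{|\zeta-a|}{1+|a|}\,d\sigma(a),\qquad
\Gamma[\sigma]=\int_H\log\Bigl|\frac{\zeta+\bar a}{\zeta-a}\Bigr|\,d\sigma(a).
\]
For $\sigma\ge0$ the Green potential $\Gamma[\sigma]$ is nonnegative in $H$, and
\begin{equation}\label{green}
\int_{\mathbb R}\Gamma[\sigma](X+iY)\,dY=2\pi\int_H\min(X,\Re a)\,d\sigma(a).
\end{equation}

Let $\sigma_N$ put the mass $1/N$ at each zero of $A$ in the $\zeta$-plane, with multiplicity, and set
\[
\Gamma_N=\Gamma[\sigma_N],\qquad S_N=\frac{\Delta'}\Delta,\qquad d_N=\frac1N\log\Bigl|\frac{Ae^z}{\Delta}\Bigr|,\qquad D_N=d_N+\Gamma_N-2X .
\]
The mass of $\sigma_N$ is at most $1+C/N$, which we may assume is at most $2$. The function $D_N$ is harmonic in $H$, and
\begin{equation}\label{grads}
\frac{g'}g=\frac{\chi'}\chi+\Ca[\sigma_N]+1-S_N,\qquad
(\partial_X-i\partial_Y)D_N=\Ca[\sigma_N^-+\sigma_N^*]-1-S_N .
\end{equation}

\begin{lemma}[Derivative of the quotient]\label{est}
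With $\Lambda=2+|\zeta|+1/X+1/\dist(\zeta,[\kappa,\infty))$, we have in $H$, off the cut,
\begin{equation}\label{key}
|g'|\le\Lambda^C\,|1+S_N|\,e^{ND_N},\qquad |g'/g|\le\Lambda^C\,|1+S_N|\,e^{N(\Gamma_N-2X)} .
\end{equation}
\end{lemma}

\begin{proof}
Integrating Lemma \ref{quot}(iii) gives $\bigl|\log|\chi|\bigr|\le C\log(2+|\zeta|+1/\dist(\zeta,[\kappa,\infty)))$. Since $|g|=|\chi|e^{Nd_N}$, the two estimates are equivalent.

Let $\mathcal P$ denote the Poisson integral in $H$. By Lemma \ref{quot}(iv), $\mathcal P[d_N]=d_N+\Gamma_N$. By (i), (iv) and $\log|W|\le\mathcal P[\log|W|]$,
\[
\log\bigl(|z|^{2\nu+2}|g'|\bigr)\le\mathcal P\bigl[\log\bigl(|z|^{2\nu+2}|g'|\bigr)\bigr]-2NX
=ND_N+\mathcal P\bigl[\log\bigl(|z|^{2\nu+2}|\chi|\,|g'/g|\bigr)\bigr].
\]
Here $\mathcal P[\log|z|]-\log|z|=\log|(\zeta+\kappa)/(\zeta-\kappa)|$ and $\mathcal P[\log|\chi|]$ are at most $C\log\Lambda$.

On the imaginary axis $|\Ca[\sigma_N^+]|=|\Ca[\sigma_N^*]|$. Each of $S_N$, $\Ca[\sigma_N^-]$, $\Ca[\sigma_N^*]$ has nonnegative real part, so \eqref{grads} gives, on that axis,
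\[
|g'/g|\le C\,|1+S_N|\,\bigl|1+\Ca[\sigma_N^-]\bigr|\,\bigl|1+\Ca[\sigma_N^*]\bigr| .
\]
The logarithm of each of the last three factors is nonnegative and harmonic in $H$, so it majorizes the Poisson integral of its boundary values. The last two factors are at most $1+2/X$. This proves the first estimate.
\end{proof}

\subsection{The limit of large order}

We pass from logarithms of moduli to limiting potentials, a device familiar from value distribution theory \cite{ES}. The main point is (a) below, where the infinitely many zeros of $\Delta$ are replaced by a positive measure of mass at most $2$.

\begin{lemma}[Limit potentials]\label{limit}
Along a subsequence, $\sigma_N$ converges vaguely to a measure $\sigma$ of mass at most $1$, and $D_N$ converges locally uniformly in $H$ to a harmonic function $D$. With $\Gamma=\Gamma[\sigma]$ and $d=D+2X-\Gamma$:
\begin{enumerate}
\item[(a)] $d=U[\sigma+\sigma^*]-U[\varrho]+\mathrm{const}$, where $\varrho\ge0$ is a measure of mass at most $2$ on the imaginary axis;
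\item[(b)] $|D+2X|\le C(1+|\log X|)$;
\item[(c)] $d(\zeta)\le\max\bigl\{0,\ \sup_{t\ge0}D(\zeta+t)\bigr\}$ for almost every $\zeta\in H$;
\item[(d)] for each $0<\kappa'<\kappa$, there is a point with $X\ge\kappa'$ at which $D\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the limit of $S_N$.} Pass to a vaguely convergent subsequence. The kernels of $\Gamma$ and $\Ca$ depend continuously on $a\in\mathbb C$ as elements of $L^1_{\rm loc}(H)$, and vanish as $a\to\infty$. So $\Gamma_N\to\Gamma$ and $\Ca[\sigma_N]\to\Ca[\sigma]$ in $L^1_{\rm loc}(H)$, and almost everywhere along a further subsequence. Also $\Ca[\sigma_N^-+\sigma_N^*]\to\Ca[\sigma^-+\sigma^*]$ locally uniformly, since $\sigma^-+\sigma^*$ is the image of $\sigma$ under the continuous map $a\mapsto-|\Re a|+i\Im a$.

By \eqref{grads} and \eqref{key}, $S_N\to1+\Ca[\sigma]$ almost everywhere on $\{\Gamma<2X\}$. This set has positive area by \eqref{green}. As $\Re S_N\ge0$, a subsequence converges locally uniformly to a holomorphic $S$, with
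\begin{equation}\label{SC}
\Re S\ge0\ \text{ in }H,\qquad S=1+\Ca[\sigma]\ \text{ a.e.\ on }\{\Gamma<2X\}.
\end{equation}

\emph{Step 2: positivity.} We claim that $V=S-1+\Ca[\sigma^*]$ has nonnegative real part. Since $1+\Re V$ is nonnegative and harmonic, it suffices to check the boundary values of $\Re V$, which exist almost everywhere. Put
\[
b(Y)=\int_H\frac{\Re a}{|iY-a|^2}\,d\sigma(a).
\]
As $X\downarrow0$,
\[
\Gamma/(2X)\to b,\qquad\Re\Ca[\sigma^*]\to b,\qquad\Re\Ca[\sigma^+]\to-b\qquad\text{in }L^1(dY).
\]
This is immediate for a unit point mass, for which the three norms are at most $\pi$, and follows in general by dominated convergence. Choose $X_j\downarrow0$ so that these limits hold for almost every $Y$, and so that \eqref{SC} holds almost everywhere on each line $X=X_j$.

If $b(Y)\ge1$, the boundary value of $\Re V$ is at least $b(Y)-1\ge0$. If $b(Y)<1$, then $\Gamma(X_j+iY)<2X_j$ for large $j$. At these points $V=\Ca[\sigma^-]+\Ca[\sigma^+]+\Ca[\sigma^*]$. The first term has nonnegative real part, and the real parts of the other two cancel in the limit. The claim follows.

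\emph{Step 3: mass.} Fix a closed disc in $H$ and let $t\to\infty$. By \eqref{green} and \eqref{SC}, $V(t\zeta)=\Ca[\sigma+\sigma^*](t\zeta)$ on this disc, outside a set of area $O(1/t)$. Hence $tV(t\zeta)\to m/\zeta$ in measure, where $m\le2$ is the mass of $\sigma+\sigma^*$. By normality the convergence is locally uniform in $H$. The Herglotz representation of a function with $\Re V\ge0$ and $tV(t)\to m$ is $V=\Ca[\varrho]$, with $\varrho\ge0$ of mass $m$ on the imaginary axis. By \eqref{grads},
\begin{equation}\label{gradD}
(\partial_X-i\partial_Y)(D_N+2X)\to\Ca[\sigma^-+2\sigma^*-\varrho]
\end{equation}
locally uniformly. The limit has modulus at most $4/X$.

\emph{Step 4: normalization.} Let $J$ be a unit interval in $\{|Y|\ge1\}$. By averaging, there is $Y_N\in J$ with $\int|Y_N-\Im a|^{-1/2}d\sigma_N(a)\le6$. On the line $Y=Y_N$,
\[
\Gamma_N\le\int\log\Bigl(1+\frac{2X}{|Y_N-\Im a|}\Bigr)d\sigma_N(a)\le C\log(2+X),\qquad|\Ca[\sigma_N]|\le36N .
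\]
The second bound holds because each atom satisfies $|Y_N-\Im a|^{-1/2}\le6N$.

So there is $X_0>\kappa$, independent of $J$, such that for large $N$ \eqref{key} gives $|g'/g|\le|1+S_N|e^{-NX}$ on the ray $Y=Y_N$, $X\ge X_0$. Inserting this in \eqref{grads} gives $|1+S_N|\le CN$ there. Integrating from $+\infty$ and using Lemma \ref{quot}(ii),
\begin{equation}\label{ray}
g=g_\pm+o(1)\quad\text{uniformly on }\{Y=Y_N,\ X\ge X_0\},
\end{equation}
with the sign of $Y_N$. Thus $d_N(X_0+iY_N)\to0$ and $\limsup|D_N(X_0+iY_N)|\le C$.

With \eqref{gradD}, a subsequence of $D_N$ converges locally uniformly. Its limit satisfies $|D(X_0+iY)|\le C$ at some point of every $J$. The gradient bound $4/X$ now gives (b). Integrating \eqref{gradD} and subtracting $\Gamma=U[\sigma^*]-U[\sigma^+]$ gives (a). Also $d_N\to d$ almost everywhere.

\emph{Step 5: integration of $g'$.} On compact subsets of $H$ off the cut, \eqref{key} gives $|g'|\le e^{N(D+o(1))}$. Let $\zeta$ be nonreal. By (b), choose $X_1>\max(X,X_0)$ with $D<0$ on the line $X=X_1$. Go from $\zeta$ horizontally to that line, and then vertically to a ray \eqref{ray} on the same side of the real axis. Integrating $g'$ along this path gives (c).

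If (d) failed, join a ray \eqref{ray} with $J=[1,2]$ to one with $J=[-2,-1]$, by two horizontal segments and a vertical segment on $X=\kappa'$. These paths lie in a fixed compact set off the cut, on which $g'$ would be exponentially small. Hence $g_+=g_-$, contrary to Lemma \ref{quot}(ii).
\end{proof}

\subsection{The barrier and the Laplace limit}

\begin{lemma}[Comparison with $\eta$]\label{barrier}
The function $D$ of Lemma \ref{limit} satisfies $D(X+iY)\le-2\eta(X)$ in $H$.
\end{lemma}

\begin{proof}
We need four properties of $\eta$ in $H$.
\begin{enumerate}
\item $\Re\eta$ increases with $X$, since $\eta'=\sqrt{1+\zeta^{-2}}$ has positive real part.
\item $\Re\eta(X+iY)\ge\eta(X)$, since $\partial_Y\Re\eta=-\Im\eta'$ has the sign of $Y$.
\item $\Re\eta\le X$. Indeed $\eta-\zeta\to0$ at infinity, and on the imaginary axis $\Re\eta$ equals $w-\operatorname{artanh}w\le0$ for $|Y|<1$ and $0$ for $|Y|\ge1$.
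\item The extension of $\Re\eta-\log|\zeta|=\Re(w-\log(1+w))$ that is even in $X$ is subharmonic in $\mathbb C$. It is continuous and harmonic off the rays $\pm i[1,\infty)$, and on them its derivative from the right is $\Re\eta'\ge0$.
\end{enumerate}

Add mass at $0$ to $\varrho$ to obtain a measure $\tilde\varrho$ of mass exactly $2$. For $0<\theta<1$ put
\[
\Phi(\zeta)=-\int\Re\eta\bigl(\theta(\zeta-a)\bigr)\,d\tilde\varrho(a)-2(1-\theta)X .
\]
This function is harmonic in $H$, decreases with $X$, and satisfies
\begin{equation}\label{Phi}
-2X\le\Phi\le-2\eta(\theta X)-2(1-\theta)X .
\end{equation}
Let $\psi=d-\Phi$. By Lemma \ref{limit}(a), $\psi-2(1-\theta)X$ equals, up to a constant,
\[
U[\sigma^++\sigma^*]+U[\sigma^-+\tilde\varrho-\varrho]+\int\Bigl(\Re\eta\bigl(\theta(\zeta-a)\bigr)-\log\frac{|\zeta-a|}{1+|a|}\Bigr)d\tilde\varrho(a).
\]
Each term has a subharmonic extension to $\mathbb C$ that is even in $X$. The first is already even. For the second, when $\Re a\le0$ the even extension of $\log|\zeta-a|$ is $\max(\log|\zeta-a|,\log|\zeta+\bar a|)$. For the third, use property 4; the integrand is locally bounded, uniformly in $a$.

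Extend $\psi$ accordingly, so that $\psi-2(1-\theta)|X|$ and $\psi$ are subharmonic in $\mathbb C$. By Lemma \ref{limit}(b) and \eqref{Phi}, $\psi\le C(1+|\log|X||)+2|X|$. The sub-mean inequality then bounds $\psi$ above on every vertical strip. Let $\Psi(X)=\sup_Y\psi(X+iY)$ and $c=\Psi(0)$. By the three-lines theorem, $\Psi(X)-2(1-\theta)|X|$ is convex. It is also finite and even, so $\Psi$ is continuous and
\begin{equation}\label{strict}
\Psi(X)\ge c+2(1-\theta)|X| .
\end{equation}

The function $D-\Phi=\psi-2X+\Gamma$ is harmonic in $H$ and at most $C(1+|\log X|)$. On the line $X=\epsilon$ it is at most $\Psi(\epsilon)+\Gamma$, and the integral of $\Gamma$ over that line is at most $2\pi\epsilon$ by \eqref{green}. Majorize it by the Poisson integral in $X>\epsilon$ and let $\epsilon\downarrow0$. This gives
\[
D\le\Phi+c\quad\text{in }H .
\]
Since $\Phi$ decreases with $X$, Lemma \ref{limit}(c) yields $d\le\max(0,\Phi+c)$ almost everywhere.

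Suppose $c>0$. In the strip $0<X<c/2$ we have $\Phi+c>0$ by \eqref{Phi}. So $\psi\le c$ almost everywhere in the strip, and everywhere in it by subharmonicity. This contradicts \eqref{strict}. Hence $c\le0$ and $D\le\Phi$. Use \eqref{Phi} and let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
Take $L<\kappa'<\kappa$. By Lemma \ref{barrier}, $D\le-2\eta(\kappa')<0$ on $X\ge\kappa'$. This contradicts Lemma \ref{limit}(d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\cos\pi\nu\ne0$. Theorem \ref{zeros} with $R=zQ$, together with Lemma \ref{sg}, gives $T\lambda_n\le\kappa\max(n+1,N_0)$ for every $\kappa>L$. So $\lambda_n$ is finite and $\limsup\lambda_n/n\le L/T$. Theorem \ref{general} gives $\liminf\lambda_n/n\ge L/T$.

Let $T=2k+3$, so that $\nu=k+\frac12$. Then $P=z^{\nu+1}e^zK_{\nu+1}$ and $Q=z^\nu e^zK_\nu$ are polynomials of degrees $k+1$ and $k$ with the same leading coefficient. They define an exact nonreflecting boundary condition of the kind in \cite{GK}. It has $k_1=1$, and $\Delta=e^z$ by \eqref{wr}, so its decay rate is infinite by Lemma \ref{sg}. For $n>k$, append decoupled states with arbitrarily fast decay.
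\end{proof}

\begin{remark}
Theorem \ref{zeros} allows any pair of real polynomials. The same asymptotic upper bound therefore holds if the trolley has a mass or its acceleration is measured, since this raises the degree of $P$ by at most one.
\end{remark}

\section{Conclusions}

Rapid stabilization of the unloaded chain requires no measurement along the chain. With a linear time-invariant controller at the trolley, the least order for the rate $\lambda$ is $(2/L+o(1))\lambda$, about three states per unit of rate, and a Pad\'e approximant attains it. Across the family \eqref{plant} this asymptotic cost depends on the degeneracy only through the transit time, apart from the exponents at which a nonreflecting condition of finite order exists.

These results concern the exponent of decay. They do not estimate the constant in front of the exponential, and they make no claim of robustness. The upper bound is asymptotic, so the exact value of $\lambda_n$ for the chain at a given order remains open.

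\appendix

\section{Proof of Lemma \ref{sg}}

A zero $z_0$ of $\Delta$ gives a nonzero solution proportional to $e^{z_0t/T}$, which proves the first statement. Let $k_1>0$.

\emph{Generation.} The space of $u$ with $\int x^\mu|u_x|^2dx+|u(1)|^2<\infty$ embeds compactly in $L^2$, because the map $x^{\mu/2}u_x\mapsto u-u(1)$ is Hilbert--Schmidt for $\mu<2$. As in \cite{K}, this form defines a skew-adjoint operator $\mathcal A_0(u,v)=(v,(x^\mu u_x)_x)$ with compact resolvent. Its boundary conditions are $x^\mu u_x=0$ at $0$ and $u_x(1)=-u(1)$.

For the closed-loop operator $\mathcal A$ and $\mathbf z=(u,v,\xi)$ in its domain,
\[
\Re\langle\mathcal A\mathbf z,\mathbf z\rangle\le-k_1|v(1)|^2+C|v(1)|\,\|\mathbf z\|+C\|\mathbf z\|^2\le C'\|\mathbf z\|^2 .
\]
Constants may now depend on the controller. Let $\Re s\ne0$ and $\Delta(Ts)\ne0$. The equation $(s-\mathcal A)\mathbf z=\mathbf h=(h_1,h_2,h_3)$ is solved by
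\[
(u,v)=(u^0,v^0)+a\,(e_s,se_s),\qquad(u^0,v^0)=(s-\mathcal A_0)^{-1}(h_1,h_2),
\]
where $(a,\xi)$ solves a linear system of determinant $\Delta/T$. By the Lumer--Phillips theorem $\mathcal A$ is a generator. Its resolvent is compact, so its spectrum is the zero set of $\Delta(Ts)$.

\emph{Decay.} Let $0<\lambda'<\lambda$. By the Gearhart--Pr\"uss theorem \cite{Pruss}, a semigroup on a Hilbert space has growth bound at most $-\lambda'$ if the resolvent of its generator is bounded on $\Re s>-\lambda'$. It suffices to find a bound for large $|s|$ in a fixed strip $-\lambda'\le\Re s\le s_1$, with $s_1>\max(C',\lambda')$.

In the strip, $\|(u^0,v^0)\|\le\|\mathbf h\|/|\Re s|$. The derivative of $x(x^\mu|u^0_x|^2+|v^0|^2)$ is
\[
(1-\mu)x^\mu|u_x^0|^2+|v^0|^2+4x\,(\Re s)\Re\bigl(\overline{u^0_x}\,v^0\bigr)-2x\Re\bigl(\overline{u^0_x}\,h_2+\overline{v^0}\,h_{1,x}\bigr).
\]
Integrate over $(0,1)$, using $x\le x^{\mu/2}$. There is no contribution at $0$, since the energy density is integrable. We obtain $|u^0_x(1)|+|v^0(1)|\le C\|\mathbf h\|/|\Re s|$. Eliminating $\xi$ from the boundary condition then gives, for large $|s|$,
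\[
|a|\,|\Delta/Q|\le C\|\mathbf h\|/|\Re s| .
\]

As $\Im z\to\pm\infty$ with $\Re z$ bounded, the Bessel asymptotics give $\|(e_s,se_s)\|\le C|z|^{1/2-\nu}$ and
\[
\sqrt{2\pi}\,z^{\nu-1/2}\,\Delta/Q=(k_1+1)e^z\pm ie^{\pm i\pi\nu}(k_1-1)e^{-z}+O(1/z).
\]
The zeros of the leading term, if any, are periodically spaced on one vertical line. By Rouch\'e's theorem, zeros of $\Delta$ approach that line, so it lies in $\Re z\le-T\lambda$. The leading term is therefore bounded away from zero in our strip. Hence $\|(s-\mathcal A)^{-1}\|\le C/|\Re s|$ there for large $|s|$.

Finally, on the circle $|s-iy|=\lambda'$, $y$ real, we have $|(s-iy)^2+\lambda'^2|=2\lambda'|\Re s|$. The maximum principle for $\bigl((s-iy)^2+\lambda'^2\bigr)(s-\mathcal A)^{-1}$ bounds the resolvent on $|s-iy|\le\lambda'/2$, uniformly for large $|y|$. This removes the factor $1/|\Re s|$ and completes the proof. \hfill$\square$

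\end{document}
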